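\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\calC}{\mathcal C}
\newcommand{\calP}{\mathcal P}
\newcommand{\rmd}{\,\mathrm d}

\title{A short convergence proof for the fictitious-play finite-difference method for one-dimensional linearly solvable mean field games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of the two convergence theorems of Inoue, Ito, Kashiwabara, Saito, and Yoshida for their fictitious-play finite difference scheme.
The setting is theirs: a one-dimensional periodic domain, a Lipschitz nonlocal coupling, H\"older regular iterates, and a CFL condition.
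We correct their Cole--Hopf constant and state the conditions that they use implicitly.
The error estimate at a fixed iteration follows by induction from one stability bound.
For monotone couplings, the convergence of fictitious play, which they quote from the literature, is proved by applying one relative entropy identity twice.
The proof uses no potential, no compactness argument, and no derivative bounds uniform in the iteration number.
\end{abstract}

\section{Introduction}

\emph{Mean field games (MFGs)} describe equilibria among a continuum of identical agents \cite{LL}.
They couple a backward Hamilton--Jacobi--Bellman (HJB) equation with a forward Fokker--Planck (FP) equation, and are often solved by iteration.
In \emph{fictitious play}, the agents respond optimally to the average of the densities seen in earlier rounds.
When the control cost is quadratic, the \emph{Cole--Hopf transformation} makes both equations linear, a fact used numerically by Gu\'eant \cite{Gueant}.

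Inoue, Ito, Kashiwabara, Saito, and Yoshida \cite{IIKSY} combined these two devices in an explicit scheme for MFGs with advection.
In one dimension, they estimated the discretization error at iteration $k$ (their Theorem~3.1).
They then deduced convergence to the MFG solution when the mesh is refined and afterwards $k\to\infty$ (their Theorem~3.2).
The first proof uses two discrete maximum principles, two error analyses, an energy argument for positivity, and Schauder bounds uniform in $k$.
The second invokes the theorem of Cardaliaguet and Hadikhanloo \cite{CH}.
That theorem rests on a variational formulation, uniform Schauder bounds, a lemma on slowly varying sequences, compactness, and uniqueness for the MFG.
Nakamura and Saito \cite{NS} extended the analysis to local couplings, higher dimensions, and other averaging weights, with rates.
They retain the discrete maximum principles and take the iteration error from the variational theory of Refs.~\cite{LP,NS0}.

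This paper proves both theorems of Ref.~\cite{IIKSY} without using any result on MFGs.
There are two simplifications.
\begin{enumerate}
\item One stability bound serves both difference equations (Proposition~\ref{prop:stab}).
The error estimate is then a direct induction on $k$.
It needs no sign information or a priori bound for the forward discrete solution.
\item The convergence of fictitious play is reduced to a single identity, \eqref{eq:key}, which contains a free reference cost.
Taking the previous cost as reference bounds a sum of relative entropies from above.
Taking the equilibrium cost bounds the same sum from below by the error.
For a monotone coupling, the iteration error is thus $O(\sqrt{\ln k/k})$ in the maximum norm (Proposition~\ref{prop:fp}).
The potential assumed in Refs.~\cite{IIKSY,CH} is not needed.
\end{enumerate}

The ingredients have a history.
The first step is the stability and consistency argument of Lax and Richtmyer \cite{LR}, which also underlies Ref.~\cite{IIKSY}.
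Writing an optimal response as a reweighted uncontrolled process is the basis of linearly solvable control \cite{Kappen,Todorov}.
The three-point identity is standard for Bregman distances \cite{CT}, and entropic forms of fictitious play are studied in Ref.~\cite{CRW}.
Our entropy sum is a multiple of the gap function, or exploitability, used for monotone games in Refs.~\cite{HofS,Had,HS,Perrin}.
The closest argument is that of Refs.~\cite{Had,HS}.
Our upper bound adapts their estimate of the gap, while our lower bound replaces their compactness and uniqueness step.
Rates for non-potential games also appear in Ref.~\cite{Yu}, for which we rely on the account in Ref.~\cite{Yu2}.
Accordingly, the contribution claimed here is the short proof, and not the first convergence result without a potential.

Section~\ref{sec:review} recalls the problem, and Section~\ref{sec:main} states the scheme and the theorems.
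Section~\ref{sec:proof} contains the proofs, and Section~\ref{sec:concl} concludes.

\medskip\noindent\textbf{Notation }
Let $\Omega=\mathbb R/2\mathbb Z$, $Q=\Omega\times[0,T]$, and $\langle u,w\rangle=\int_Q uw\rmd x\rmd t$.
We write $\|\cdot\|_\infty$ for the supremum norm and $\|\cdot\|_1$ for the norm of $L^1(\Omega)$.
The set $\calP(\Omega)$ consists of the bounded probability densities on $\Omega$.
The distance $\mathbf d_1(\mu,\mu')$ is the supremum of $\int\theta(\mu-\mu')\rmd x$ over $1$-Lipschitz $\theta$.
Replacing $\theta$ by $\theta-\theta(0)$ gives
\begin{equation}\label{eq:d1}
\mathbf d_1(\mu,\mu')\le\|\mu-\mu'\|_1\le2 .
\end{equation}
A \emph{density flow} is a continuous function $m$ on $Q$ with $m(\cdot,t)\in\calP(\Omega)$ for all $t$.
A solution $u$ is \emph{classical} if $u$, $\partial_tu$, $\partial_xu$, and $\partial_{xx}u$ are continuous up to the initial and final times.
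The letter $C$ denotes constants independent of $k$ and of the mesh.

\section{Review of mean field games and fictitious play}\label{sec:review}

Fix $\nu>0$ and $\kappa>0$, where $\kappa=BR^{-1}B^\top$ in the notation of Ref.~\cite{IIKSY}, and set
\begin{equation}\label{eq:lambda}
\lambda=2\nu/\kappa .
\end{equation}
Given a cost $c:Q\to\mathbb R$, consider
\begin{align}
-\partial_tv&=f\partial_xv-\tfrac\kappa2(\partial_xv)^2+\nu\partial_{xx}v+\lambda c,& v(\cdot,T)&=v_T,\label{eq:HJB}\\
\partial_tm&=-\partial_x\big[(f-\kappa\partial_xv)m\big]+\nu\partial_{xx}m,& m(\cdot,0)&=m_0.\label{eq:FP}
\end{align}
A \emph{response} to $c$ is a pair $(v,m)$ of continuous functions solving \eqref{eq:HJB} in the viscosity sense and \eqref{eq:FP} in the sense of distributions.
For the costs considered here $v$ will turn out to be classical, so the drift in \eqref{eq:FP} is well defined.

A \emph{solution of the MFG} is a pair $(v,m)$, with $m$ a density flow, that is a response to
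\[
c_*(x,t)=\lambda^{-1}g(x,m(\cdot,t)).
\]
Fictitious play starts from a density flow $m^{(0)}$ and takes $(v^{(k+1)},m^{(k+1)})$ to be the response to
\begin{equation}\label{eq:ck}
c_k(x,t)=\lambda^{-1}g(x,\bar m^{(k)}(\cdot,t)),\qquad \bar m^{(k)}=\frac1{k+1}\sum_{\ell=0}^km^{(\ell)} .
\end{equation}

\begin{assumption}\label{as:data}
The data satisfy $m_0\in\calC^1(\Omega)\cap\calP(\Omega)$, $v_T\in\calC^3(\Omega)$, and $f\in\calC^1(\Omega)$.
The map $\mu\mapsto g(\cdot,\mu)$ from $(\calP(\Omega),\mathbf d_1)$ to $\calC^2(\Omega)$ is Lipschitz.
\end{assumption}

\begin{assumption}\label{as:mono}
For all $\mu,\mu'\in\calP(\Omega)$,
$\int_\Omega\big(g(x,\mu)-g(x,\mu')\big)(\mu-\mu')\rmd x\ge0$.
\end{assumption}

These are the conditions of Assumption~2.1 in Ref.~\cite{IIKSY}, without the existence of a potential for $g$.
By \eqref{eq:d1}, the functions $g(\cdot,\mu)$ are bounded in $\calC^2(\Omega)$.
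Hence the cost generated by a density flow is continuous, Lipschitz in $x$ uniformly in $t$, and bounded in modulus by $\|g\|_\infty/\lambda$.
We call costs with these three properties \emph{admissible}.

\section{Main results}\label{sec:main}

\subsection{Linearly solvable form}

The Cole--Hopf form of fictitious play is
\begin{align}
-\partial_t\psi^{(k+1)}&=f\partial_x\psi^{(k+1)}+\nu\partial_{xx}\psi^{(k+1)}-c_k\psi^{(k+1)},\label{eq:back}\\
\partial_t\tilde\psi^{(k+1)}&=-\partial_x(f\tilde\psi^{(k+1)})+\nu\partial_{xx}\tilde\psi^{(k+1)}-c_k\tilde\psi^{(k+1)},\label{eq:forw}
\end{align}
where $c_k$ is given by \eqref{eq:ck} and, for $k\ge1$,
\begin{equation}\label{eq:bc}
\psi^{(k)}(\cdot,T)=e^{-v_T/\lambda},\qquad
\tilde\psi^{(k)}(\cdot,0)=\frac{m_0}{\psi^{(k)}(\cdot,0)},\qquad
m^{(k)}=\psi^{(k)}\tilde\psi^{(k)} .
\end{equation}
Indeed, let $(\psi,\tilde\psi)$ be a classical solution of one step with $\psi>0$, and put $v=-\lambda\ln\psi$ and $m=\psi\tilde\psi$.
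Then \eqref{eq:lambda} gives
\[
-\tfrac\kappa2(\partial_xv)^2+\nu\partial_{xx}v=-\lambda\nu\frac{\partial_{xx}\psi}{\psi},
\qquad
-\kappa\partial_xv=2\nu\frac{\partial_x\psi}{\psi},
\]
and the product rule gives $\partial_tm=-\partial_x(fm+2\nu\tilde\psi\,\partial_x\psi)+\nu\partial_{xx}m$.
Thus $(v,m)$ is a response to $c_k$.

\begin{remark}
Reference~\cite{IIKSY} prints $\lambda\kappa=\nu$, because of a factor $2$ slip in its Eq.~(3.4).
With that value, the linear system corresponds to the game with $2\kappa$ in place of $\kappa$.
The value \eqref{eq:lambda} agrees with Ref.~\cite{NS}.
Theorem~\ref{thm:1} does not involve $\kappa$, so it holds for every $\lambda>0$.
\end{remark}

\subsection{Numerical scheme}

Let $\Delta x=1/N_x$ and $\Delta t=T/N_t$.
The grid points are $x_i=i\Delta x$, with $i$ taken modulo $2N_x$, and $t_j=j\Delta t$ for $0\le j\le N_t$.
Put $f_i=f(x_i)$, $f_i^+=\max(f_i,0)$, $f_i^-=\min(f_i,0)$, and $s_i=(1+\operatorname{sgn}f_i)/2$.
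Products and quotients of grid vectors are taken componentwise.
With $(\delta^\pm U)_i=\pm(U_{i\pm1}-U_i)/\Delta x$, define
\begin{align*}
AU&=f^+\delta^+U+f^-\delta^-U+\nu\delta^+\delta^-U,\\
\tilde AU&=-s\,\delta^-(fU)-(1-s)\,\delta^+(fU)+\nu\delta^+\delta^-U .
\end{align*}
A single subscript $j$ denotes the grid vector at time $t_j$.
The scheme of Ref.~\cite{IIKSY}, with evident index misprints corrected, starts from $M^{(0)}_{i,j}=m^{(0)}(x_i,t_j)$ and reads
\begin{align}
(1+\Delta t\,\Gamma_j^{(k)})\Psi^{(k+1)}_{j-1}&=(I+\Delta tA)\Psi^{(k+1)}_j,
&\Psi^{(k+1)}_{i,N_t}&=e^{-v_T(x_i)/\lambda},\label{eq:Back}\\
(1+\Delta t\,\Gamma_j^{(k)})\tilde\Psi^{(k+1)}_{j+1}&=(I+\Delta t\tilde A)\tilde\Psi^{(k+1)}_j,
&\tilde\Psi^{(k+1)}_{i,0}&=m_0(x_i)/\Psi^{(k+1)}_{i,0}.\label{eq:Forw}
\end{align}
Here
\[
M^{(k+1)}=\Psi^{(k+1)}\tilde\Psi^{(k+1)},\qquad
\bar M^{(k)}=\frac1{k+1}\sum_{\ell=0}^kM^{(\ell)},\qquad
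\Gamma^{(k)}_{i,j}=\lambda^{-1}g(x_i,\bar M^{(k)}_j),
\]
and $\bar M_j^{(k)}$ is regarded as a step function on the cells $[x_i-\Delta x/2,x_i+\Delta x/2)$.

\subsection{Convergence properties}

\begin{assumption}\label{as:num}
The following hold for some $\eta\in(0,1]$.
\begin{enumerate}
\item For each $k\ge1$, the solutions $\psi^{(k)}$ and $\tilde\psi^{(k)}$ are classical, of class $\calC^{2+\eta}$ in $x$ and $\calC^{1+\eta/2}$ in $t$, uniformly in the other variable.
\item We have $\Delta x,\Delta t\le1$, and $\alpha=\Delta t/\Delta x$ and $\beta=\Delta t/\Delta x^2$ satisfy the CFL condition $\alpha\|f\|_\infty+2\beta\nu<1$.
\item The initial guess $m^{(0)}$ is $\eta$-H\"older in $x$, uniformly in $t$.
\item The coupling is extended to step functions $\mu$ so that it stays bounded and
$\|g(\cdot,\mu)-g(\cdot,\mu')\|_\infty\le C\|\mu-\mu'\|_\infty$ for $\mu'\in\calP(\Omega)$.
Its bound is still written $\|g\|_\infty$.
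\item We have $1+\Delta t\,g/\lambda\ge1/2$.
\end{enumerate}
\end{assumption}

\begin{remark}
Items 1 and 2 are Assumption~3.2 of Ref.~\cite{IIKSY}.
Items 3--5 are used there without being listed, as follows.

The proofs in Ref.~\cite{IIKSY} take the averaged density to be Lipschitz in $x$, which implies item 3.

They also apply the bounds of item 4 to $\bar M_j^{(k)}$, whose mass need not be one.
This does not restrict $g$, since one may set $g(\cdot,\mu)=g(\cdot,\hat\mu)$ with $\hat\mu=\mu_+/\|\mu_+\|_1$, or with $\hat\mu$ uniform if $\mu_+=0$.
Then $\|\hat\mu-\mu_+\|_1=|1-\|\mu_+\|_1|\le\|\mu_+-\mu'\|_1$, so $\|\hat\mu-\mu'\|_1\le4\|\mu-\mu'\|_\infty$.

Finally, they use $1+\Delta t\,g/\lambda\ge1$, that is, $g\ge0$.
Item 5 holds in that case, and for any bounded $g$ once $\Delta t$ is small.
Some such condition is necessary, since the scheme divides by this factor.
\end{remark}

\begin{theorem}\label{thm:1}
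Under Assumptions~\ref{as:data} and \ref{as:num}, there is a positive, strictly increasing function $K(k)$, independent of the mesh, such that for all $k\ge1$,
\[
\sup_{i,j}\big|\psi^{(k)}(x_i,t_j)-\Psi^{(k)}_{i,j}\big|
+\sup_{i,j}\big|\tilde\psi^{(k)}(x_i,t_j)-\tilde\Psi^{(k)}_{i,j}\big|
\le K(k)\big((\Delta x)^\eta+(\Delta t)^{\eta/2}\big).
\]
\end{theorem}

\begin{theorem}\label{thm:2}
Let $(v,m)$ be a solution of the MFG.
Under Assumptions~\ref{as:data}, \ref{as:mono}, and \ref{as:num},
\begin{align*}
\lim_{k\to\infty}\ \lim_{\Delta t,\Delta x\to0}\ \sup_{i,j}\big|m(x_i,t_j)-\Psi^{(k)}_{i,j}\tilde\Psi^{(k)}_{i,j}\big|&=0,\\
\lim_{k\to\infty}\ \lim_{\Delta t,\Delta x\to0}\ \sup_{i,j}\big|v(x_i,t_j)+\lambda\ln\Psi^{(k)}_{i,j}\big|&=0 .
\end{align*}
More precisely, both inner limits exist and are at most $C\sqrt{\ln k/k}$ for $k\ge2$.
\end{theorem}

\section{Proof of theorems}\label{sec:proof}

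Assumption~\ref{as:data} is in force throughout.
Let $X$ be the uncontrolled diffusion on $\Omega$,
\[
\mathrm dX_t=f(X_t)\rmd t+\sqrt{2\nu}\rmd W_t,
\]
where $W$ is a Brownian motion.
We write $\E$ for expectation when $X_0$ has density $m_0$, and $\E_{x,t}$ when the process starts from $x$ at time $t$.
Besides the strong maximum principle for linear parabolic equations, we use two textbook facts.

\emph{Feynman--Kac formula.}
Let $c$ be admissible, $\tau\in(0,T]$, and $\phi_\tau\in\calC^{2+1/2}(\Omega)$.
The problem
\begin{equation}\label{eq:lin}
-\partial_t\phi=f\partial_x\phi+\nu\partial_{xx}\phi-c\phi\quad\text{on }\Omega\times[0,\tau],\qquad\phi(\cdot,\tau)=\phi_\tau,
\end{equation}
has a classical solution with $\phi(\cdot,t)\in\calC^{2+1/2}(\Omega)$ for all $t$ \cite[Section~5.1]{Lunardi}.
Every classical solution satisfies \cite[Section~5.7]{KS}
\begin{equation}\label{eq:FK}
\phi(x,t)=\E_{x,t}\Big[e^{-\int_t^\tau c(X_s,s)\rmd s}\phi_\tau(X_\tau)\Big].
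\end{equation}

\emph{Pinsker's inequality.}
If $\rho$ and $\rho'$ are positive random variables of mean one, then $(\E|\rho-\rho'|)^2\le2\E[\rho\ln(\rho/\rho')]$ \cite[Lemma~2.5]{Tsybakov}.

\subsection{Representation of the responses}

For admissible $c$, let $\psi_c$ solve \eqref{eq:lin} with $\tau=T$ and $\phi_T=e^{-v_T/\lambda}$.
Define the weight
\begin{equation}\label{eq:rho}
\rho_c=\frac{1}{\psi_c(X_0,0)}\exp\Big(-\int_0^Tc(X_t,t)\rmd t-\frac{v_T(X_T)}\lambda\Big).
\end{equation}
By \eqref{eq:FK},
\begin{equation}\label{eq:gamma}
\psi_c\ge\gamma:=e^{-(\|v_T\|_\infty+T\|g\|_\infty)/\lambda},\qquad \E[\rho_c\mid X_0]=1 .
\end{equation}

\begin{proposition}\label{prop:rep}
If $(v_c,m_c)$ is a response to an admissible cost $c$, then $v_c=-\lambda\ln\psi_c$ and
\begin{equation}\label{eq:rep}
\int_\Omega\theta(x)\,m_c(x,\tau)\rmd x=\E[\rho_c\,\theta(X_\tau)]\qquad(\theta\in\calC(\Omega),\ 0\le\tau\le T).
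\end{equation}
In particular, the response is unique and $m_c$ is a density flow.
\end{proposition}

\begin{proof}
The function $w=-\lambda\ln\psi_c$ is a classical solution of \eqref{eq:HJB}, so it equals the viscosity solution $v_c$.
Indeed, otherwise one of $\pm(v_c-w)-\epsilon/t$ would have a maximum with $0<t<T$ for small $\epsilon>0$, and testing with $w\pm\epsilon/t$ would give $\epsilon/t^2\le0$.

It suffices to prove \eqref{eq:rep} for smooth $\theta$ and $\tau>0$.
Let $\phi$ solve \eqref{eq:lin} with $\phi_\tau=\theta\,\psi_c(\cdot,\tau)$.
The quotient $u=\phi/\psi_c$ satisfies
\[
\partial_tu+(f-\kappa\partial_xv_c)\partial_xu+\nu\partial_{xx}u=0,\qquad u(\cdot,\tau)=\theta,
\]
which is the adjoint of \eqref{eq:FP}.
Testing \eqref{eq:FP} with $u$ shows that the left side of \eqref{eq:rep} equals $\E[\phi(X_0,0)/\psi_c(X_0,0)]$.
By \eqref{eq:FK} and the Markov property at time $\tau$, this is $\E[\rho_c\,\theta(X_\tau)]$.
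\end{proof}

If $c_k$ is admissible, the classical solution $\psi^{(k+1)}$ equals $\psi_{c_k}\ge\gamma$.
The calculation after \eqref{eq:bc} then shows that $(-\lambda\ln\psi^{(k+1)},\psi^{(k+1)}\tilde\psi^{(k+1)})$ is the response to $c_k$.
Its second component is a density flow, so $c_{k+1}$ is admissible.
By induction, \eqref{eq:back}--\eqref{eq:bc} is exactly the fictitious play of Section~\ref{sec:review}.

\subsection{Convergence for the finite difference equations}

\begin{proposition}\label{prop:stab}
Suppose that Assumption~\ref{as:num} holds.
Let $P$ be $I+\Delta tA$ or $I+\Delta t\tilde A$, and let each $\Gamma_n$ be one of the vectors $\Gamma_j^{(k)}$.
If $(1+\Delta t\,\Gamma_n)U_{n+1}=PU_n+\Delta t\,r_n$ for $0\le n<N_t$, then
\begin{equation}\label{eq:stab}
\max_n\|U_n\|_\infty\le C\big(\|U_0\|_\infty+\max_n\|r_n\|_\infty\big).
\end{equation}
Moreover, $\Psi^{(k)}_{i,j}\ge\gamma$ for all $i$, $j$, and $k\ge1$.
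\end{proposition}

\begin{proof}
Put $d_i=1-\alpha|f_i|-2\beta\nu>0$.
In row $i$, the coefficients of the two matrices at positions $i-1$, $i$, $i+1$ are
\[
\big(\beta\nu-\alpha f_i^-,\ d_i,\ \beta\nu+\alpha f_i^+\big)
\quad\text{and}\quad
\big(\beta\nu+\alpha s_if_{i-1},\ d_i,\ \beta\nu-\alpha(1-s_i)f_{i+1}\big).
\]
Since $|f_{i\pm1}|\le|f_i|+\Delta x\|f'\|_\infty$, the moduli in each triple sum to at most $1+\Delta t\|f'\|_\infty$.
Item 5 gives $0<(1+\Delta t\,\Gamma_n)^{-1}\le1+2\Delta t\|g\|_\infty/\lambda$.
Hence
\[
\|U_{n+1}\|_\infty\le(1+C\Delta t)\|U_n\|_\infty+C\Delta t\|r_n\|_\infty,
\]
and iteration gives \eqref{eq:stab}.

The first triple is nonnegative and sums to one.
Thus each step of \eqref{eq:Back} divides the minimum of $\Psi^{(k)}$ by at most $1+\Delta t\|g\|_\infty/\lambda\le e^{\Delta t\|g\|_\infty/\lambda}$, which gives the lower bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:1}]
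We first note that the assumptions force $f'$ to be $\eta$-H\"older.
The function $J=\int_0^T\tilde\psi^{(1)}\rmd t\in\calC^{2+\eta}(\Omega)$ is positive by the strong maximum principle.
Integrating \eqref{eq:forw} in time gives
\[
f'J=\nu J''-fJ'-\int_0^Tc_0\tilde\psi^{(1)}\rmd t-\tilde\psi^{(1)}(\cdot,T)+\tilde\psi^{(1)}(\cdot,0),
\]
and the right side is $\eta$-H\"older.

Put $h=(\Delta x)^\eta+(\Delta t)^{\eta/2}\le2$.
The constants in $O(\cdot)$ below may depend on $k$, but not on the mesh or the grid point.
We argue by induction, assuming that $M^{(\ell)}=m^{(\ell)}+O(h)$ on the grid for all $\ell\le k$.
This is true for $k=0$.

Since $\bar m^{(k)}$ is $\eta$-H\"older in $x$, the step function $\bar M_j^{(k)}$ is uniformly within $O(h)$ of $\bar m^{(k)}(\cdot,t_j)$.
Item 4 of Assumption~\ref{as:num} gives $\Gamma^{(k)}=c_k+O(h)$.
We drop the superscript $k+1$ and write $\psi_j$ and $\tilde\psi_j$ for the exact solutions sampled on the grid.
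They satisfy
\begin{equation}\label{eq:cons}
\begin{aligned}
(1+\Delta t\,\Gamma_j^{(k)})\psi_{j-1}&=(I+\Delta tA)\psi_j+\Delta t\,O(h),\\
(1+\Delta t\,\Gamma_j^{(k)})\tilde\psi_{j+1}&=(I+\Delta t\tilde A)\tilde\psi_j+\Delta t\,O(h).
\end{aligned}
\end{equation}
Indeed, by Taylor's formula, the time difference quotients have error $O((\Delta t)^{\eta/2})$.
The second difference quotients, and the one-sided quotients of $\psi$ and $f\tilde\psi$, have error $O((\Delta x)^\eta)$.
The reaction terms have error $O(h)+O(\Delta t)$.

Subtract the first line of \eqref{eq:cons} from \eqref{eq:Back}.
The terminal values agree, so \eqref{eq:stab} with $n=N_t-j$ gives $\Psi=\psi+O(h)$.
Because $\Psi,\psi\ge\gamma$, it follows that
\[
\tilde\Psi_0-\tilde\psi_0=\frac{m_0(\psi_0-\Psi_0)}{\psi_0\Psi_0}=O(h).
\]
Subtracting the second line of \eqref{eq:cons} from \eqref{eq:Forw} and using \eqref{eq:stab} again gives $\tilde\Psi=\tilde\psi+O(h)$.
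Multiplying the two estimates yields $M^{(k+1)}=m^{(k+1)}+O(h)$, which closes the induction.

The total error at iteration $k$ is therefore at most $K_kh$ for some $K_k>0$.
Take $K(k)=K_1+\dots+K_k$.
\end{proof}

\subsection{Convergence for the fictitious play iteration}

For admissible costs $b$ and $c$, define the relative entropy
\[
H(b,c)=\E\big[\rho_b\ln(\rho_b/\rho_c)\big]\ge0 .
\]

\begin{proposition}\label{prop:ent}
Let $a$, $b$, $c$ be admissible costs that have responses. Then
\begin{gather}
\|v_c-v_b\|_\infty\le C\|c-b\|_\infty,\qquad |m_c-m_b|\le C\|c-b\|_\infty\,m_b\quad\text{on }Q,\label{eq:lip}\\
\tfrac12\sup_t\|m_c(\cdot,t)-m_b(\cdot,t)\|_1^2\le H(b,c)\le C\|c-b\|_\infty^2,\label{eq:two}\\
H(a,c)=H(a,b)+H(b,c)+\langle c-b,\,m_a-m_b\rangle,\label{eq:three}
\end{gather}
where $C$ does not depend on the costs.
\end{proposition}

\begin{proof}
By \eqref{eq:FK}, $|\ln\psi_c-\ln\psi_b|\le T\|c-b\|_\infty$, which is the bound for $v$.
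Therefore $z=\ln(\rho_c/\rho_b)$ satisfies $|z|\le2T\|c-b\|_\infty\le C$.
This gives $|\rho_c-\rho_b|\le C\|c-b\|_\infty\rho_b$, and the bound for $m$ follows from \eqref{eq:rep} with $\theta\ge0$.

Since $\E\rho_b=\E\rho_c$, we have $H(b,c)=\E[\rho_b(e^z-1-z)]\le C\|c-b\|_\infty^2$.
The lower bound in \eqref{eq:two} follows from \eqref{eq:rep} and Pinsker's inequality.

Finally, $H(a,c)-H(a,b)-H(b,c)=-\E[(\rho_a-\rho_b)z]$.
By \eqref{eq:rho}, $-z$ is the sum of $\int_0^T(c-b)(X_t,t)\rmd t$ and a function of $X_0$.
The second part contributes nothing, because $\E[\rho_a-\rho_b\mid X_0]=0$ by \eqref{eq:gamma}.
By \eqref{eq:rep}, the first contributes $\langle c-b,m_a-m_b\rangle$.
\end{proof}

\begin{proposition}\label{prop:fp}
Suppose that Assumptions~\ref{as:data} and \ref{as:mono} hold, and let $(v,m)$ be a solution of the MFG.
Then the fictitious play iterates satisfy
\[
\|v^{(k)}-v\|_\infty+\|m^{(k)}-m\|_\infty\le C\sqrt{\ln k/k}\qquad(k\ge2).
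\]
\end{proposition}

\begin{proof}
Set $S_k=\sum_{\ell=0}^{k-1}H(c_\ell,c_k)$, so that $S_0=0$.
For $k\ge1$, take $a=c_\ell$ and $c=c_k$ in \eqref{eq:three}, and sum over $\ell<k$.
The densities $m_{c_\ell}=m^{(\ell+1)}$ add up to $(k+1)\bar m^{(k)}-m^{(0)}$, so
\begin{equation}\label{eq:key}
S_k=\sum_{\ell=0}^{k-1}H(c_\ell,b)+kH(b,c_k)+(k+1)\langle c_k-b,\,\bar m^{(k)}-m_b\rangle+\langle c_k-b,\,m_b-m^{(0)}\rangle .
\end{equation}
The last term is at most $2T\|c_k-b\|_\infty$ in modulus.
We make two choices of $b$.

\emph{First, let $b=c_{k-1}$}, so that $m_b=m^{(k)}$.
The sum in \eqref{eq:key} is then $S_{k-1}$.
Since $\bar m^{(k)}-m^{(k)}=-k(\bar m^{(k)}-\bar m^{(k-1)})$, the third term is nonpositive by monotonicity.
Since $\bar m^{(k)}-\bar m^{(k-1)}=(m^{(k)}-\bar m^{(k-1)})/(k+1)$, the Lipschitz property of $g$ and \eqref{eq:d1} give $\|c_k-c_{k-1}\|_\infty\le C/(k+1)$.
With \eqref{eq:two}, we obtain
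\[
S_k\le S_{k-1}+\frac C{k+1},\qquad\text{and hence}\qquad S_k\le C\ln(k+1).
\]

\emph{Next, let $b=c_*$}, so that $m_b=m$.
The sum in \eqref{eq:key} is nonnegative, and now monotonicity makes the third term nonnegative as well.
Therefore
\[
kH(c_*,c_k)\le S_k+C\le C\ln(k+1).
\]

Put $\omega_k=\sqrt{\ln(k+1)/k}$.
By \eqref{eq:two}, $\|m^{(k+1)}(\cdot,t)-m(\cdot,t)\|_1\le C\omega_k$ for all $t$ and $k\ge1$.
We average these bounds, using $\sum_{\ell=1}^k\ell^{-1/2}\le2\sqrt k$ and bounding the terms with $m^{(0)}$ and $m^{(1)}$ by $2$.
This gives $\|\bar m^{(k)}(\cdot,t)-m(\cdot,t)\|_1\le C\omega_k$, and thus $\|c_k-c_*\|_\infty\le C\omega_k$.
Since $m$ is bounded, \eqref{eq:lip} with $b=c_*$ yields
\[
\|v^{(k+1)}-v\|_\infty+\|m^{(k+1)}-m\|_\infty\le C\omega_k\qquad(k\ge1),
\]
which is the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:2}]
Fix $k\ge2$.
Theorem~\ref{thm:1} and the bounds $\Psi^{(k)},\psi^{(k)}\ge\gamma$ give
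\[
\Psi^{(k)}\tilde\Psi^{(k)}=m^{(k)}+O(h),\qquad -\lambda\ln\Psi^{(k)}=v^{(k)}+O(h)
\]
on the grid.
The functions $m-m^{(k)}$ and $v-v^{(k)}$ are uniformly continuous.
Hence the two inner limits exist and equal $\|m-m^{(k)}\|_\infty$ and $\|v-v^{(k)}\|_\infty$.
Proposition~\ref{prop:fp} completes the proof.
\end{proof}

\section{Conclusion}\label{sec:concl}

The convergence theorems of Ref.~\cite{IIKSY} follow from the stability bound \eqref{eq:stab} and the entropy identity \eqref{eq:key}.
Monotonicity is used only to fix the sign of one term of that identity, once in each direction.
The existence of an MFG solution is a hypothesis of Theorem~\ref{thm:2}, as in the original statement, while its uniqueness is a consequence of the theorem.
As in Ref.~\cite{IIKSY}, the discretization estimate is not claimed to be uniform in $k$, and the limit $k\to\infty$ on a fixed mesh is not treated.

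\begin{thebibliography}{99}\small
\bibitem{CH} P.~Cardaliaguet and S.~Hadikhanloo, Learning in mean field games: the fictitious play, \emph{ESAIM Control Optim. Calc. Var.} 23 (2017), 569--591.
\bibitem{CRW} F.~Chen, Z.~Ren, and S.~Wang, Entropic fictitious play for mean field optimization problem, arXiv:2202.05841.
\bibitem{CT} G.~Chen and M.~Teboulle, Convergence analysis of a proximal-like minimization algorithm using Bregman functions, \emph{SIAM J. Optim.} 3 (1993), 538--543.
\bibitem{Gueant} O.~Gu\'eant, Mean field games equations with quadratic Hamiltonian: a specific approach, \emph{Math. Models Methods Appl. Sci.} 22 (2012), 1250022.
\bibitem{Had} S.~Hadikhanloo, Learning in anonymous nonatomic games with applications to first-order mean field games, arXiv:1704.00378.
\bibitem{HS} S.~Hadikhanloo and F.~J.~Silva, Finite mean field games: fictitious play and convergence to a first order continuous mean field game, \emph{J. Math. Pures Appl.} 132 (2019), 369--397.
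\bibitem{HofS} J.~Hofbauer and W.~H.~Sandholm, Stable games and their dynamics, \emph{J. Econom. Theory} 144 (2009), 1665--1693.
\bibitem{IIKSY} D.~Inoue, Y.~Ito, T.~Kashiwabara, N.~Saito, and H.~Yoshida, A fictitious-play finite-difference method for linearly solvable mean field games, \emph{ESAIM Math. Model. Numer. Anal.} 57 (2023), 1863--1892; arXiv:2204.07278.
\bibitem{Kappen} H.~J.~Kappen, Linear theory for control of nonlinear stochastic systems, \emph{Phys. Rev. Lett.} 95 (2005), 200201.
\bibitem{KS} I.~Karatzas and S.~E.~Shreve, \emph{Brownian Motion and Stochastic Calculus}, 2nd ed., Springer, 1991.
\bibitem{LL} J.-M.~Lasry and P.-L.~Lions, Mean field games, \emph{Jpn. J. Math.} 2 (2007), 229--260.
\bibitem{LP} P.~Lavigne and L.~Pfeiffer, Generalized conditional gradient and learning in potential mean field games, arXiv:2209.12772.
\bibitem{LR} P.~D.~Lax and R.~D.~Richtmyer, Survey of the stability of linear finite difference equations, \emph{Comm. Pure Appl. Math.} 9 (1956), 267--293.
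\bibitem{Lunardi} A.~Lunardi, \emph{Analytic Semigroups and Optimal Regularity in Parabolic Problems}, Birkh\"auser, 1995.
\bibitem{NS0} H.~Nakamura and N.~Saito, On the generalized conditional gradient method for mean field games with local coupling terms, arXiv:2601.18224.
\bibitem{NS} H.~Nakamura and N.~Saito, On the convergence rates of generalized conditional gradient method for fully discretized mean field games, arXiv:2602.11640.
\bibitem{Perrin} S.~Perrin, J.~P\'erolat, M.~Lauri\`ere, M.~Geist, R.~Elie, and O.~Pietquin, Fictitious play for mean field games: continuous time analysis and applications, \emph{Adv. Neural Inf. Process. Syst.} 33 (2020).
\bibitem{Todorov} E.~Todorov, Linearly-solvable Markov decision problems, \emph{Adv. Neural Inf. Process. Syst.} 19 (2007).
\bibitem{Tsybakov} A.~B.~Tsybakov, \emph{Introduction to Nonparametric Estimation}, Springer, 2009.
\bibitem{Yu} J.~Yu, X.~Cheng, J.-G.~Liu, and H.~Zhao, Convergence analysis and acceleration of fictitious play for general mean-field games via the best response, arXiv:2411.07989.
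\bibitem{Yu2} J.~Yu, J.~Lee, Y.~Xie, and X.~Cheng, High-dimensional mean-field games by particle-based flow matching, arXiv:2512.01172.
\end{thebibliography}

\end{document}
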